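# Adjoint and Commutator Lower Bounds for Derivatives of Cumulative B-Splines on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time estimators evaluate the velocity and acceleration of a Lie group B-spline at every inertial measurement. Sommer et al. reduced this task, for a spline of order $k$, to $\mathcal O(k)$ adjoint actions and commutators. Their analysis leaves open how small the constant can be and how it must grow with the order of the derivative.

We prove lower bounds for programs built from adjoints, commutators and linear combinations whose coefficients do not depend on the control points. Group products are free. The bounds hold at every time between two knots, in every matrix Lie group whose Lie algebra is not nilpotent, including $SO(3)$ and $SE(3)$. In this model the velocity needs exactly $\lfloor (k-1)/2\rfloor$ adjoints and the acceleration exactly $\lfloor (k-1)/2\rfloor$ commutators, about half of what the known recurrences use. For $k\le5$ we determine the exact total cost of computing both. For $r\ge2$, the derivative of order $r$ alone needs $\Omega(kr)$ commutators. This is tight up to a factor $\mathcal O(\log r)$.

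## 1. Introduction

Cumulative B-splines are a standard way to represent a moving sensor in calibration, odometry and planning. Gyroscope and accelerometer residuals involve their first two time derivatives, and smoothness costs involve higher ones. Sommer et al. [1] showed that these derivatives satisfy recurrences whose cost is linear in the spline order $k$.

Since a derivative depends on $k$ control points, linear growth is unavoidable. This observation does not tell us whether any operation in the recurrences can be saved. It also says nothing about the derivative order $r$: the known general recurrences use $\Theta(kr^2)$ commutators, whereas counting inputs and degrees suggests only $k+r$.

We study both questions for programs that use the same operations as [1], made precise in Definition 3.1. The lower bounds assume a non-nilpotent Lie algebra and an evaluation time that is not a knot. Our contributions are:

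- **Exact counts for low orders.** The least number of adjoints for the velocity and the least number of commutators for the acceleration both equal $\lfloor (k-1)/2\rfloor$.
- **Exact totals for cubic and quartic splines.** Velocity and acceleration together need exactly 3 operations for $k=4$ and 5 for $k=5$. The recurrences of [1] use 6 and 9. For every $k$, our formulas are within a factor $6/5$ of the optimum.
- **A product lower bound.** For $r\ge3$, the derivative of order $r$ needs at least $(k-2)(r-1)/(2e)$ commutators, even if adjoints are free and the program only has to work in $SO(3)$. Conversely, $\mathcal O(kr\log r)$ commutators give all derivatives up to order $r$ in every matrix Lie group.

## 2. Related Work

We first review algorithms for the derivatives, then the techniques behind our bounds.

**Derivatives of splines and kinematic chains.** Cumulative rotation splines go back to Kim et al. [2]. The recurrences of [1] carry velocity, acceleration and jerk through the spline one factor at a time. Later work treats Jacobians in $SE(3)$ [3] and uses the same recursive scheme in general groups [4].

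A spline segment is a product of exponentials, as is the pose of a serial manipulator. In that setting it is customary to express all axes in a common frame [5]. For a spline this takes $k-2$ adjoints, after which the Leibniz rule gives $r$ derivatives with $\Theta(kr^2)$ commutators. The recent algorithms of Ali et al. [6] and Lloyd [7] also have quadratic cost in the derivative order. We are not aware of nontrivial lower bounds in either setting.

**Operation counts.** Commutator counts have been reduced for Lie group integrators by Munthe-Kaas and Owren [8] and by Blanes et al. [9]. Our acceleration formula uses the pairing that halves the number of cross products in the area of a polygon [10]. Our algorithm for high orders applies relaxed multiplication [11] to the recurrence of [5].

Bounding complexity by counting solutions of polynomial systems is Strassen's idea [12]. Sheshadri [13] used the multihomogeneous Bézout theorem in this way for the determinantal complexity of power sums; see also Kumar and Volk [14]. Section 5.3 uses a count of this kind. The new step there is a reduction from Lie group programs, which may nest commutators and adjoints arbitrarily, to a bilinear system with many solutions.

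## 3. Foundations

### 3.1 Notation

Let $\mathcal L$ be a matrix Lie group with Lie algebra $\mathcal A$. We identify $\mathcal A$ with $\mathbb R^d$ and omit the hat map. Thus $\operatorname{Adj}_Y\mathbf v=Y\mathbf vY^{-1}$ and $[\mathbf v,\mathbf w]=\mathbf v\mathbf w-\mathbf w\mathbf v$. In $SO(3)$ these are the rotation of a vector and the cross product.

Throughout, $k\ge3$ and $n=k-1$. A spline segment with control points $X_0,\dots,X_n$ is

$$
X(u)=X_0A_1(u)\cdots A_n(u),\qquad A_j=\operatorname{Exp}(\lambda_j(u)\mathbf d_j),\qquad \mathbf d_j=\operatorname{Log}(X_{j-1}^{-1}X_j).
$$

The cumulative basis function $\lambda_j$ is a sum of uniform B-splines of order $k$, and $\dot\lambda_j$ is a B-spline of order $k-1$. All of these are positive inside the segment [15]. Our lower bounds use only the consequence

$$
\lambda_j(u)\ne0,\qquad \dot\lambda_j(u)\ne0\qquad(1\le j\le n,\ 0<u<1). \tag{1}
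$$

The velocity is $\boldsymbol\omega=X^{-1}\dot X$. We call $\boldsymbol\omega_r=\partial_u^{r-1}\boldsymbol\omega$ the *derivative of order $r$*, so $\boldsymbol\omega_2$ is the acceleration and $\boldsymbol\omega_3$ is the jerk. By [1], $\boldsymbol\omega=\boldsymbol\omega^{(n+1)}$, where

$$
\boldsymbol\omega^{(1)}=\mathbf 0,\qquad \boldsymbol\omega^{(j+1)}=\operatorname{Adj}_{A_j^{-1}}\boldsymbol\omega^{(j)}+\dot\lambda_j\mathbf d_j. \tag{2}
$$

### 3.2 Cost model

**Definition 3.1.** Fix $\mathcal L$, $k$ and $u$. A *program* is a finite sequence of vectors in $\mathcal A$ beginning with $\mathbf d_1,\dots,\mathbf d_n$. Each further vector is obtained from earlier ones as

1. a real linear combination;
2. an *adjoint* $\operatorname{Adj}_Y\mathbf v$, where $Y$ is any finite product of factors $X_0^{\pm1}$ and $\operatorname{Exp}(\kappa\mathbf d_j)$ with $\kappa\in\mathbb R$; or
3. a *commutator* $[\mathbf v,\mathbf w]$.

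The instructions, including all coefficients and all $\kappa$, may depend on $\mathcal L$, $k$ and $u$, but not on the control points. The program *computes* a quantity if one of its vectors equals that quantity for all $X_0$ and all $\mathbf d_1,\dots,\mathbf d_n$ near zero. Only adjoints and commutators are counted.

The model contains the time derivative recurrences of [1] and the common-frame recurrence of [5]. A program may exploit any identity that holds in its particular group. It cannot read individual coordinates or form dot products, so our bounds are not bounds on floating-point operations.

## 4. Time Derivatives with Fewer Operations

The results of this section hold in every matrix Lie group and for every $u$. Define

$$
P_j=A_{j+1}\cdots A_n,\qquad \mathbf v_j=\operatorname{Adj}_{P_j^{-1}}\mathbf d_j,\qquad \mathbf w_j=\sum_{l>j}\dot\lambda_l\mathbf v_l.
$$

The $P_j$ are the partial products obtained when $X(u)$ is multiplied out from right to left. They therefore require no extra group products when the pose is evaluated too. Since $\mathbf v_n=\mathbf d_n$, all the $\mathbf v_j$ together cost $n-1$ adjoints.

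Differentiating $P_{j-1}=A_jP_j$ gives $P_j^{-1}\dot P_j=\mathbf w_j$ by downward induction. This yields the familiar common-frame relations [5]

$$
\boldsymbol\omega=\mathbf w_0,\qquad \mathbf w_{j-1}=\mathbf w_j+\dot\lambda_j\mathbf v_j,\qquad \dot{\mathbf v}_j=[\mathbf v_j,\mathbf w_j]. \tag{3}
$$

### 4.1 Velocity and acceleration

Both quantities can be computed two factors at a time.

**Theorem 4.1.** *The velocity can be computed with $\lfloor n/2\rfloor$ adjoints and no commutators. Velocity and acceleration together can be computed with $n-1$ adjoints and $\lfloor n/2\rfloor$ commutators.*

*Proof.* The adjoint of $A_{j+1}$ fixes $\mathbf d_{j+1}$, so $\mathbf v_{j+1}=\operatorname{Adj}_{P_j^{-1}}\mathbf d_{j+1}$. Hence

$$
\boldsymbol\omega=\sum_{j<n,\ j\text{ odd}}\operatorname{Adj}_{P_j^{-1}}\big(\dot\lambda_j\mathbf d_j+\dot\lambda_{j+1}\mathbf d_{j+1}\big)+\begin{cases}\dot\lambda_n\mathbf d_n,&n\text{ odd},\\ \mathbf 0,&n\text{ even}.\end{cases}
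$$

For the acceleration, (3) gives $\dot\lambda_j\dot{\mathbf v}_j=[\mathbf w_{j-1},\mathbf w_j]$, which vanishes for $j=n$. Combining the terms $j$ and $j+1$ for odd $j$ gives

$$
\dot{\boldsymbol\omega}=\sum_{j=1}^n\ddot\lambda_j\mathbf v_j+\sum_{j<n,\ j\text{ odd}}[\mathbf w_{j-1}-\mathbf w_{j+1},\mathbf w_j].
$$

There are $\lfloor n/2\rfloor$ odd indices below $n$. ∎

For a cubic spline in $SO(3)$, the acceleration thus contains a single cross product:

$$
\dot{\boldsymbol\omega}=\ddot\lambda_1\mathbf v_1+\ddot\lambda_2\mathbf v_2+\ddot\lambda_3\mathbf d_3+(\dot\lambda_1\mathbf v_1+\dot\lambda_2\mathbf v_2)\times(\dot\lambda_2\mathbf v_2+\dot\lambda_3\mathbf d_3).
$$

### 4.2 Higher orders

**Theorem 4.2.** *For $r\ge2$, the derivatives $\boldsymbol\omega_1,\dots,\boldsymbol\omega_r$ can be computed with $n-1$ adjoints and at most $3(n-1)r\lceil\log_2r\rceil$ commutators.*

*Proof.* Let $\mathbf v_{j,m}$ and $\mathbf w_{j,m}$ be the Taylor coefficients at $u$. The adjoints provide all $\mathbf v_{j,0}$. By (3),

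$$
m\,\mathbf v_{j,m}=\sum_{l=0}^{m-1}[\mathbf v_{j,l},\mathbf w_{j,m-1-l}]. \tag{4}
$$

We compute the first $r$ coefficients for $j=n,\dots,1$. The vector $\mathbf v_n$ is constant, and passing from $\mathbf v_j,\mathbf w_j$ to $\mathbf w_{j-1}$ uses only linear combinations. It remains to solve (4) for each $j<n$.

Let $R=2^{\lceil\log_2r\rceil}<2r$. Replace $\mathbf w_{j,m}$ by zero for $m\ge r$, which does not affect the coefficients we need. We process the index interval $[0,R)$ recursively. On entering an interval $[a,a+2b)$, the terms of (4) with $l<a$ have already been summed for every $m$ in it.

First process the left half. Its contribution to an index $m$ in the right half is the coefficient of $\varepsilon^{m-1-a}$ in

$$
\Big[\sum_{l=0}^{b-1}\mathbf v_{j,a+l}\,\varepsilon^l,\ \sum_{l=0}^{2b-2}\mathbf w_{j,l}\,\varepsilon^l\Big].
$$

This polynomial has degree at most $3b-3$. We evaluate it at $3b-2$ real points, using one commutator each, and interpolate. Then we process the right half. An interval $\{m\}$ with $m>0$ only requires division by $m$.

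Each of the $\log_2R$ levels uses at most $3R/2<3r$ commutators. ∎

## 5. Lower Bounds

From now on, $\mathcal A$ is not nilpotent and $0<u<1$. We first restrict an arbitrary program to inputs on which it has a simple form. We then bound adjoints and commutators separately.

### 5.1 Reduction to a two-dimensional algebra

By Engel's theorem, some map $[\mathbf h,\cdot]$ on the complexification of $\mathcal A$ has a nonzero eigenvalue. After scaling, there are linearly independent complex vectors with $[\mathbf h,\mathbf f]=\mathbf f$. For $SO(3)$ one can take $\mathbf h=(0,0,\mathrm i)$ and $\mathbf f=(1,\mathrm i,0)$.

Set $X_0$ to the identity. Since $\operatorname{Adj}_{\operatorname{Exp}(\kappa\mathbf d)}=\exp(\kappa[\mathbf d,\cdot])$, all program vectors and all derivatives are entire functions of the $\mathbf d_j$. A correct program therefore remains correct on complex inputs.

Write $(a,m)$ for $a\mathbf h+m\mathbf f$, and choose $\mathbf d_j=(x_j,x_jp_j)$ with variables $x_j,p_j$. The operations become

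$$
\begin{aligned}
[(a,m),(a',m')]&=(0,\ am'-a'm),\\
\operatorname{Adj}_{\operatorname{Exp}(\kappa\mathbf d_j)}(a,m)&=\big(a,\ ap_j+e^{\kappa x_j}(m-ap_j)\big).
\end{aligned} \tag{5}
$$

Thus the first component of every program vector is a linear form in $x$. The second is a finite sum $m=\sum_\ell c_\ell(x,p)e^{\ell(x)}$, with polynomials $c_\ell$ and real linear forms $\ell$.

Distinct exponentials are linearly independent over the polynomials, so this representation is unique. With new variables $\eta_1,\dots,\eta_n$, we may therefore define

$$
m^0=\sum_\ell c_\ell,\qquad m^1=\sum_\ell c_\ell\,\ell(\eta).
$$

Both maps are linear over $\mathbb C[x,p]$. The first removes the adjoints from a program, and the second records their effect.

**Lemma 5.1.** *Let $(a_q,m_q)$ be the argument of the $q$-th adjoint. Let $\mu_{qi}$ be the sum of the coefficients $\kappa$ of $\mathbf d_i$ in its group element. Every program vector $(a,m)$ has the following properties.*

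1. *The pair $(a,m^0)$ is the vector obtained when all adjoints are replaced by the identity. Moreover, $m^0=\sum_jU_j(x)\,x_jp_j$ for polynomials $U_j$.*
2. *There are polynomials $z_q(x)$ such that*

$$
m^1=\sum_qz_q(x)\sum_i\mu_{qi}\,\eta_i\,(m_q^0-a_qp_i). \tag{6}
$$

*Proof.* The claims hold for the inputs. They are preserved by linear combinations, and also by commutators, which multiply second components by linear forms in $x$. By (5), a factor $\operatorname{Exp}(\kappa\mathbf d_i)$ leaves $a$ and $m^0$ unchanged and adds $\kappa\eta_i(m^0-ap_i)$ to $m^1$. Summing over the factors of the group element proves the claims for an adjoint. ∎

We next describe what the program has to output. Put $p_{n+1}=0$ and, for $0\le j\le n$,

$$
s_j=\sum_{i\le j}\dot\lambda_ix_i,\qquad T_j=\sum_{i>j}\lambda_ix_i.
$$

Then $s_0=0$, and by (1) the forms $s_1,\dots,s_n$ are coordinates on $\mathbb C^n$. For a polynomial $\varphi$, write $\varphi[a,b]=(\varphi(b)-\varphi(a))/(b-a)$, regarded as a polynomial in $a,b$.

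**Lemma 5.2.** *Let $m$ be the second component of $\boldsymbol\omega_r$. There are polynomials $F_{r,j}(x)$ of degree at most $r-1$ with the following properties.*

1. *$m^0=\sum_jF_{r,j}\,x_jp_j$.*
2. *The coefficient of $\eta_ip_j$ in $m^1$ is $-\lambda_ix_jF_{r,j}$ for $j<i$, and zero for $j>i$.*
3. *The part of $F_{r,j}$ of degree $r-1$ is*

$$
G_{r,j}=\dot\lambda_j\,\varphi_r[s_{j-1},s_j],\qquad \varphi_r(y)=y\,(y-s_n)^{r-1}. \tag{7}
$$

*In particular, $F_{1,j}=\dot\lambda_j$.*

*Proof.* Write $\boldsymbol\omega^{(j+1)}=(s_j,\ \nu_j+s_jp_{j+1})$. Equations (2) and (5) give $\nu_0=0$ and

$$
\nu_j=e^{-\lambda_jx_j}\nu_{j-1}+s_j(p_j-p_{j+1}).
$$

We solve this recurrence and differentiate $r-1$ times to obtain

$$
m=\sum_{j=1}^nQ_j\,e^{-T_j}(p_j-p_{j+1}),\qquad Q_j=e^{T_j}\,\partial_u^{r-1}\big(s_je^{-T_j}\big).
$$

Each $Q_j$ is a polynomial in $x$ of degree at most $r$, and $Q_0=0$. Since $-\dot T_j=s_j-s_n$, its part of degree $r$ is $\varphi_r(s_j)$.

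If $x_j=0$, then $Q_j=Q_{j-1}$. Hence $F_{r,j}=(Q_j-Q_{j-1})/x_j$ is a polynomial, and (7) follows from $s_j-s_{j-1}=\dot\lambda_jx_j$. The coefficient of $p_j$ in $m$ is $Q_je^{-T_j}-Q_{j-1}e^{-T_{j-1}}$, which gives the first two claims. ∎

### 5.2 Adjoints

Collect the polynomials for the first $r$ derivatives in the vectors

$$
\mathbf y_j=(F_{1,j},\dots,F_{r,j})^\top.
$$

We need two facts about them, which are proved in the Appendix.

**Lemma 5.3.**

1. *Any $r$ or fewer consecutive vectors $\mathbf y_j$ are linearly independent over the field $\mathbb C(x)$.*
2. *If $r\ge2$ and $i+r\le n$, then $\Delta=\det(\mathbf y_i,\mathbf y_{i+2},\dots,\mathbf y_{i+r})$ does not divide $\Delta'=\det(\mathbf y_{i+1},\mathbf y_{i+2},\dots,\mathbf y_{i+r})$ in $\mathbb C[x]$.*

**Theorem 5.4.** *Let $\mathcal A$ be non-nilpotent and $0<u<1$. Suppose a program computes $\boldsymbol\omega_1,\dots,\boldsymbol\omega_r$ with $t$ adjoints and any number of commutators. Then*

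$$
t\ge\Big\lfloor\frac n2\Big\rfloor\quad\text{if }r=1,\qquad\qquad t\ge n-\Big\lceil\frac n{r+2}\Big\rceil\quad\text{if }r\ge2.
$$

*Proof.* By Lemma 5.1, the arguments of the adjoints satisfy $m_q^0=\sum_jU_{qj}x_jp_j$ for a $t\times n$ polynomial matrix $U$. Let $\mathbf z_q\in\mathbb C[x]^r$ collect the multipliers in (6) for the $r$ outputs. For $i\ne j$, we compare the coefficient of $\eta_ip_j$ in (6) with Lemma 5.2 and cancel $x_j$:

$$
\sum_q\mathbf z_q\,\mu_{qi}\,U_{qj}=\begin{cases}-\lambda_i\mathbf y_j,&j<i,\\ \mathbf 0,&j>i.\end{cases} \tag{8}
$$

For $j=i$, write the left side as $\lambda_i\mathbf b_i$. Since $\lambda_i$ is a nonzero constant, $\mathbf b_i$ is a polynomial vector.

Let $K$ be the kernel of $U$ over $\mathbb C(x)$, so that $\dim K\ge n-t$. For $\gamma\in K$, multiplying these identities by $\gamma_j$ and summing over $j$ gives

$$
\sum_{j<i}\gamma_j\mathbf y_j=\gamma_i\mathbf b_i\qquad(1\le i\le n). \tag{9}
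$$

Call $i$ a *leading index* if it is the first nonzero position of some vector in $K$. By Gaussian elimination there are exactly $\dim K$ leading indices. We show that they are far apart.

Let $i<i'$ be leading indices, and choose $\gamma\in K$ with leading index $i$. After subtracting a multiple of a vector with leading index $i'$, we may assume $\gamma_{i'}=0$. Equation (9) at $i'$ then reads

$$
\sum_{j=i}^{i'-1}\gamma_j\mathbf y_j=\mathbf 0,\qquad \gamma_i\ne0. \tag{10}
$$

By the first part of Lemma 5.3, $i'-i\ge r+1$.

Suppose that $r\ge2$ and $i'-i=r+1$. The first component of (9) at $i+1$ is $\dot\lambda_i\gamma_i=\gamma_{i+1}(\mathbf b_{i+1})_1$. Hence $\gamma_{i+1}\ne0$, and $\gamma_i/\gamma_{i+1}$ is a polynomial. Taking the determinant of (10) with $\mathbf y_{i+2},\dots,\mathbf y_{i+r}$ gives $\gamma_i\Delta+\gamma_{i+1}\Delta'=0$. Thus $\Delta$ divides $\Delta'$, contrary to the second part of Lemma 5.3.

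Leading indices are therefore at least $g$ apart, where $g=2$ for $r=1$ and $g=r+2$ for $r\ge2$. It follows that $n-t\le\dim K\le\lceil n/g\rceil$. ∎

The velocity formula of Theorem 4.1 is thus optimal for every $k$. For $r\ge2$, the $n-1$ adjoints used in Section 4 are optimal whenever $k\le r+3$.

### 5.3 Commutators

We use two standard forms of Bézout's theorem [16, Chapter 8].

- **(B1)** Let $f_1,\dots,f_N$ be polynomials of degree $D\ge1$ on $\mathbb C^N$ whose parts of degree $D$ vanish simultaneously only at the origin. For generic $\xi\in\mathbb C^N$, the system $f(x)=\xi$ has exactly $D^N$ distinct solutions.
- **(B2)** A system of $N+c$ equations in $(x,z)\in\mathbb C^N\times\mathbb C^c$, each of degree at most one in $x$ and at most one in $z$, has at most $\binom{N+c}{N}$ isolated solutions.

The ordinary Bézout bound would allow each commutator to double the number of solutions. By (5), however, a commutator only multiplies earlier results by linear forms in $x$. This lets us apply the much smaller bound (B2).

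**Theorem 5.5.** *Let $\mathcal A$ be non-nilpotent and $0<u<1$. Suppose a program computes $\boldsymbol\omega_r$ with $c$ commutators and any number of adjoints. If $r=2$, then $c\ge\lfloor n/2\rfloor$. If $r\ge3$, then*

$$
c\ge n-1\qquad\text{and}\qquad\binom{c+n-1}{n-1}\ge(r-1)^{n-1}. \tag{11}
$$

*Consequently, for $r\ge3$,*

$$
c\ \ge\ \max\Big\{\frac{(k-2)(r-1)}{e}-\frac{k-1}2,\ \ \frac{(k-2)(r-1)}{2e}\Big\}. \tag{12}
$$

*Proof.* Replace all adjoints by the identity, and put $\pi_j=x_jp_j$. By Lemmas 5.1 and 5.2, the second component of the output becomes $\sum_jF_{r,j}\pi_j$.

Let $C_q$ be the second component of the $q$-th commutator, and let $a_q,a_q'$ now denote the first components of its arguments. Every second component in the modified program is a constant linear combination of the $\pi_j$ and the $C_q$ computed so far. By (5),

$$
C=L(x)\,C+M(x)\,\pi,
$$

where $L$ is a strictly lower triangular $c\times c$ matrix and $M$ is a $c\times n$ matrix. In both matrices, each entry of row $q$ is a constant linear combination of the linear forms $a_q$ and $a_q'$.

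Write the output as $\alpha^\top\pi+\beta^\top C$ with constant vectors $\alpha,\beta$. Comparing coefficients of the $p_j$ shows that $F=(F_{r,j})_{j=1}^n$ satisfies

$$
F(x)=\alpha+M(x)^\top z,\qquad z=\beta+L(x)^\top z. \tag{13}
$$

For every $x$, the second equation has the unique solution $z=\sum_{l\ge0}(L^\top)^l\beta$, a finite sum. The part of $F$ of degree $r-1$ is therefore

$$
G(x)=M(x)^\top\big(L(x)^\top\big)^{r-2}\beta. \tag{14}
$$

Now restrict $x$ to the hyperplane $H=\{s_n=0\}$, which has dimension $N=n-1$. There, (7) becomes

$$
G_{r,j}=\dot\lambda_j\sum_{l=0}^{r-1}s_j^{\,l}\,s_{j-1}^{\,r-1-l}.
$$

If $G_{r,1},\dots,G_{r,N}$ vanish, then $s_0=0$ forces $s_1=0$, which forces $s_2=0$, and so on. Thus **these $N$ forms have no common zero in $H$ other than the origin**. We use this fact three times.

First, by (14), $G$ vanishes wherever all $2c$ forms $a_q,a_q'$ vanish. Hence $2c\ge N$, which is equivalent to $c\ge\lfloor n/2\rfloor$.

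Second, let $r\ge3$. The $c$ entries of $(L^\top)^{r-2}\beta$ are homogeneous of positive degree or zero. If $c<N$, they have a common nonzero root in $H$, and $G$ vanishes there. Hence $c\ge N$.

Third, by (B1), the equations $F_{r,j}(x)=\xi_j$ for $j\le N$ have exactly $(r-1)^N$ solutions in $H$ for generic $\xi$. By (13), these correspond bijectively to the solutions in $H\times\mathbb C^c$ of

$$
z=\beta+L(x)^\top z,\qquad \alpha_j+\big(M(x)^\top z\big)_j=\xi_j\quad(j\le N).
$$

There are finitely many solutions, so all are isolated. Now (B2) proves (11).

Finally, the inequality of arithmetic and geometric means and $N!\ge(N/e)^N$ give

$$
\binom{c+N}{N}=\frac{(c+1)\cdots(c+N)}{N!}\le\Big(\frac{e\,(c+n/2)}{N}\Big)^N.
$$

Hence $c+n/2\ge N(r-1)/e$, which is the first bound in (12). The second follows because $n/2\le N\le c$. ∎

Any improvement of the order $kr$ must use more than (1) and non-nilpotency. To see this, take affine functions $\lambda_j$ and $\mathcal L=SE(2)$. All Taylor coefficients of positive index in (4) are then translations and commute with each other. At most two terms of each sum survive, so $2(n-1)(r-1)$ commutators suffice.

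## 6. Complexity Analysis

Theorems 5.4 and 5.5 each allow unlimited use of the other operation, so their bounds add up. Table 1 compares the counts for velocity and acceleration.

| Output | Order | Sommer et al. [1] | Common frame [5] | Theorem 4.1 | Lower bound |
|---|---|---|---|---|---|
| $\boldsymbol\omega$ | $k=n+1$ | $(n-1,\ 0)$ | $(n-1,\ 0)$ | $(\lfloor n/2\rfloor,\ 0)$ | $(\lfloor n/2\rfloor,\ 0)$ |
| $\boldsymbol\omega,\dot{\boldsymbol\omega}$ | $k=n+1$ | $(2n-2,\ n-1)$ | $(n-1,\ n-1)$ | $(n-1,\ \lfloor n/2\rfloor)$ | $(\lfloor 3n/4\rfloor,\ \lfloor n/2\rfloor)$ |
| $\boldsymbol\omega,\dot{\boldsymbol\omega}$ | $k=4$ | $(4,2)$ | $(2,2)$ | $(2,1)$ | $(2,1)$ |
| $\boldsymbol\omega,\dot{\boldsymbol\omega}$ | $k=5$ | $(6,3)$ | $(3,3)$ | $(3,2)$ | $(3,2)$ |
| $\boldsymbol\omega,\dot{\boldsymbol\omega}$ | $k=6$ | $(8,4)$ | $(4,4)$ | $(4,2)$ | $(3,2)$ |

*Table 1. Numbers of (adjoints, commutators). The trivial first step of each earlier recurrence is not charged.*

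For velocity and acceleration together, the upper and lower totals differ by $\delta=\lfloor(n-1)/4\rfloor$. The lower total is at least $5\delta$, so Theorem 4.1 is within a factor $6/5$ of the optimum.

The jerk recurrence of [1] uses $2(n-1)$ commutators in total. By (11), this is within a factor two of the optimum. Theorem 4.2 is an asymptotic result, and its bound improves on the direct use of (4) only for large $r$.

These comparisons concern one evaluation at which the pose is also needed. If only $\boldsymbol\omega$ is needed, forming the $P_j$ is extra work and (2) may be faster in practice. We have not measured running times.

## 7. Conclusions

We have bounded how far the derivative recurrences for cumulative B-splines can be improved using adjoints and commutators, for non-nilpotent Lie algebras and times between knots. About half of the adjoints in the velocity and half of the commutators in the acceleration can be removed, and no more. For higher derivatives, the number of commutators must grow at least as the product of spline order and derivative order.

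Two gaps remain. For $r\ge2$ and $k>r+3$, we have not determined the exact number of adjoints. For large $r$, a factor of order $\log r$ separates our bounds on commutators.

## 8. Appendix

### 8.1 Proof of Lemma 5.3, part 1 (consecutive vectors)

Take $b\le r$ consecutive vectors $\mathbf y_i,\dots,\mathbf y_{i+b-1}$, and consider the determinant of their first $b$ rows. Row $\rho$ has degree at most $\rho-1$. The part of the determinant of degree $b(b-1)/2$ is therefore $\det(G_{\rho,j})$, and it suffices to show that this is nonzero.

Choose $x$ such that $s_0,\dots,s_n$ are distinct. Suppose a nonzero row vector $(c_1,\dots,c_b)$ annihilates $(G_{\rho,j})$. Since $\varphi_\rho$ has degree exactly $\rho$, the polynomial $\varphi=\sum_\rho c_\rho\varphi_\rho$ is nonconstant and has degree at most $b$. By (7), it takes the same value at the $b+1$ distinct points $s_{i-1},\dots,s_{i+b-1}$. This is impossible. ∎

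### 8.2 Proof of Lemma 5.3, part 2 (non-divisibility)

Both determinants have degree at most $D=r(r-1)/2$. We show that their parts of degree $D$ are linearly independent over $\mathbb C$. This suffices: both determinants then have degree exactly $D$, so a polynomial quotient would be constant and would make those parts proportional.

Put $\mathbf g_j=(G_{1,j},\dots,G_{r,j})^\top$. Suppose that, for constants $\alpha$ and $\beta$,

$$
\det(\alpha\mathbf g_i+\beta\mathbf g_{i+1},\ \mathbf g_{i+2},\dots,\mathbf g_{i+r})\equiv0.
$$

Choose $x$ with distinct $s_0,\dots,s_n$, and a nonzero row vector annihilating these columns. As in Section 8.1, it defines a nonconstant polynomial $\varphi$ of degree at most $r$. The last $r-1$ columns show that $\varphi$ takes the same value at $s_{i+1},\dots,s_{i+r}$. Up to an additive constant, $\varphi$ is thus a nonzero multiple of

$$
\psi(y)=\prod_{l=1}^r(y-s_{i+l}).
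$$

The first column now gives

$$
\alpha\dot\lambda_i\,\psi[s_{i-1},s_i]+\beta\dot\lambda_{i+1}\,\psi[s_i,s_{i+1}]=0.
$$

This polynomial identity holds on a dense set of $x$, hence everywhere.

Set $s_i=s_{i+2}$ and keep the nodes otherwise distinct. Since $r\ge2$, we have $\psi(s_i)=\psi(s_{i+1})=0$ and $\psi(s_{i-1})\ne0$. The second divided difference vanishes and the first does not, so $\alpha=0$. When all nodes are distinct, $\psi[s_i,s_{i+1}]\ne0$, so $\beta=0$ as well. ∎
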